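# HOW SLOW CAN DECONVOLUTION BE? INTEGRAL TESTS FOR A FIXED BOUNDED OR ONE-SIDED ERROR

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider the estimation of a density $f$ with $|f^{\rm ft}(t)|^2\le K(1+t^2)^{-q}$, $q>\frac12$, from $n$ observations with additive errors. The error density $g$ is known, square integrable and supported on a half-line, and $g^{\rm ft}$ may have zeros. We ask which non-increasing sequences can bound the minimax $L^2$ risk of *one fixed* $g$ from below, up to a constant, at *all* large $n$. We give a necessary and sufficient convergence test for compactly supported $g$, and one for each tail condition $\int e^{s_0x^\gamma}g<\infty$ (for some $s_0>0$), $\gamma\ge0$. For compact support, $(\ln n)^{1-2q}(\ln\ln n)^{-\beta}$ is such a sequence if and only if $\beta>\min\{q,2q-1\}$. If $|g^{\rm ft}|$ must be monotone on $[0,\infty)$, the condition is $\beta>2q-1$. For $q>1$ and unbounded one-sided errors, dips of $|g^{\rm ft}|$ change the critical power of $\ln n$ itself, from $2q-1$ to $1+(q-1)(2-1/\gamma)_+$. The risk of Tikhonov's estimator with parameter $n^{-1/3}$ always passes the relevant test.

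AMS subject classifications: 62G07, 62C20, 30D20, 42A38.

Key words: Deconvolution, Tikhonov's regularization, low level sets, integral test, Cartan's theorem.

## 1 Introduction

We observe
$$Y_j=X_j+Z_j,\qquad j=1,\dots,n,$$
where all $X_j,Z_j$ are independent, the $X_j$ have an unknown density $f$, and the $Z_j$ have a known density $g$. Write $f^{\rm ft}(t)=\int f(x)e^{itx}dx$. Fix $q>\frac12$ and $K\ge1$, and let $\mathcal F_{q,K}$ be the set of densities with $|f^{\rm ft}(t)|^2\le K(1+t^2)^{-q}$. The minimax risk for the error density $g$ is
$$\mathcal R_n(g)=\inf_{\hat f_n}\ \sup_{f\in\mathcal F_{q,K}}\mathbb E\|\hat f_n-f\|^2_{L^2(\mathbb R)}.$$

When $g^{\rm ft}$ has no zeros and decays regularly, optimal rates go back to Carroll and Hall [2] and Fan [3]. Devroye [4] obtained consistency when $g^{\rm ft}$ vanishes on a null set. Rates in the presence of zeros were found by Hall and Meister [5], Delaigle and Meister [6], Belomestny and Goldenshluger [7], and Goldenshluger and Kim [8]. Those rates concern zeros of bounded multiplicity on finitely many arithmetic progressions.

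Trong, Phuong, Tuyen and Thanh [1] replaced all conditions on the zeros by a condition on the tails of $g$. They applied Cartan's theorem to the low level sets of $g^{\rm ft}$ and obtained logarithmic rates for Tikhonov's estimator. For compactly supported $g$, their bound is $O((\ln n)^{-(2q-1)/4})$. Their lower bound concerns that one estimator and uses a Gaussian error, so it does not apply to bounded errors.

The results of [1] take a supremum over $g$ at each $n$, so the worst error may change with the sample size. A measuring instrument, however, has a single error law. We therefore ask: *how slowly can $\mathcal R_n(g)$ decrease for one fixed $g$, and can dips of $|g^{\rm ft}|$ make it slower than monotone decay ever does?* We know of no earlier treatment of this question.

For $0\le\gamma<\infty$, let $\mathcal G_\gamma$ be the set of densities $g\in L^2(\mathbb R)$ supported in $[0,\infty)$ with $\int e^{s_0x^\gamma}g(x)dx<\infty$ for some $s_0>0$. Thus $\mathcal G_0$ carries no tail condition. Let $\mathcal G_\infty$ consist of the compactly supported members of $\mathcal G_0$. Translating or reflecting $g$ does not change the risk, so these classes cover errors bounded on either side. Errors unbounded on both sides are not treated.

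A positive non-increasing sequence $(r_n)_{n\ge3}$ is called *attainable* in a class if some $g$ in the class satisfies
$$\liminf_{n\to\infty}\mathcal R_n(g)/r_n>0.$$
We characterize the attainable sequences for every $q$ and $\gamma$. In particular, $(\ln n)^{-\kappa}(\ln\ln n)^{-\beta}$ is attainable exactly when $\beta>\beta_0$, with the following values.

| Errors | Smoothness | $\kappa$ | $\beta_0$ |
|---|---|---|---|
| $\mathcal G_\gamma$ with $\lvert g^{\rm ft}\rvert$ non-increasing on $[0,\infty)$, any $\gamma$ | $q>\frac12$ | $2q-1$ | $2q-1$ |
| $\mathcal G_\gamma$, any $\gamma$ | $\frac12<q\le1$ | $2q-1$ | $2q-1$ |
| $\mathcal G_\infty$ | $q>1$ | $2q-1$ | $q$ |
| $\mathcal G_\gamma$, $\frac12<\gamma<\infty$ | $q>1$ | $1+(q-1)(2-\frac1\gamma)$ | $q$ |
| $\mathcal G_{1/2}$ | $q>1$ | $1$ | $2q-1$ |
| $\mathcal G_\gamma$, $0\le\gamma<\frac12$ | $q>1$ | $1$ | $1$ |

So dips enlarge the set of attainable sequences if and only if $q>1$.

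Several classical ideas enter the proofs. The monotone case is a statistical form of the theorems of Paley–Wiener and Ingham (see [10], [11]). The combination of truncation with Cartan's theorem is taken from [1]; we apply it locally, on stopping intervals. The exponent $\frac12$ is the threshold of analytic quasianalyticity (Carleson [15]), and at this exponent we adapt the propagation of smallness of Borichev, Frank and Volberg [14]. For $q>1$, the slow compactly supported errors come from the Beurling–Malliavin theorem [12], and the slow unbounded errors are built from squared lengths of random lattice points.

Section 2 compares the risks with low level sets. Section 3 states two lemmas on these sets and deduces the main results. The lemmas are proved in Sections 4 and 5.

## 2 Tikhonov's regularization and low level sets

Below, $m$ is Lebesgue measure and $|I|$ is the length of an interval. Unless called absolute, the constants $c,C>0$ may depend on $q,K,\gamma$ and on the given density or sequence, but not on running indices. Put
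$$u(t)=-\ln|g^{\rm ft}(t)|,\qquad E_N=\{t\ge0:u(t)>N\},\qquad \Lambda_g(N)=\int_{E_N}\frac{dt}{(1+t^2)^q}.$$
The Tikhonov estimator $L_{\delta,g}$ of [1] is defined by
$$L_{\delta,g}^{\rm ft}(t)=\frac{\overline{g^{\rm ft}(t)}}{\delta+|g^{\rm ft}(t)|^2}\cdot\frac1n\sum_{j=1}^ne^{itY_j}.$$
We always take $\delta=n^{-1/3}$ and write $\mathcal T_n(g)=\sup_{f\in\mathcal F_{q,K}}\mathbb E\|L_{\delta,g}-f\|_{L^2}^2$.

**Lemma 2.1** *For every density $g\in L^2(\mathbb R)$,*
$$\mathcal R_n(g)\le\mathcal T_n(g)\le C\left(\Lambda_g\left(\tfrac1{12}\ln n\right)+n^{-1/3}\right).\tag{1}$$

**Proof.** The bias–variance decomposition [1, Lemma 2.1] gives
$$\mathbb E\|L_{\delta,g}-f\|_{L^2}^2\le\frac{\|g\|_{L^2}^2}{n\delta^2}+\frac1{2\pi}\int|f^{\rm ft}|^2\left(\frac{\delta}{\delta+|g^{\rm ft}|^2}\right)^2dt.$$
The squared fraction is at most $1$ everywhere, and at most $n^{-1/3}$ where $u\le\frac1{12}\ln n$. Since $u$ is even, (1) follows. ■

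**Lemma 2.2** *Let $g$ have a finite first moment, and let $N$ be large enough, depending on $g$. Suppose that $R\ge1$, $e^{-N/2}\le\ell\le R$, and $u\ge N$ on $[R,R+\ell]$. Then*
$$\mathcal R_n(g)\ge c\,\ell R^{-2q}\qquad\text{for all }n\le e^{N/3}.$$

**Proof.** Let $\phi_\ell$ be the Fejér density with $\phi_\ell^{\rm ft}(t)=(1-2|t|/\ell)_+$. Put $b=\max\{1,q\}$, $\eta=\frac12(5R^2)^{-q/2}$, $t_0=R+\ell/2$, and
$$f_\pm(x)=(1-\eta)\phi_{2/b}(x)+\eta\,\phi_\ell(x)(1\pm\cos t_0x).$$
These are densities. For $|t|\le1/b$,
$$0\le f_\pm^{\rm ft}(t)\le1-b|t|/2\le1-qt^2/2\le(1+t^2)^{-q/2}.$$
For $1/b\le|t|\le2R$ we have $|f^{\rm ft}_\pm|\le\eta$, and for $|t|>2R$ the transforms vanish. Hence $f_\pm\in\mathcal F_{q,K}$.

The transform of $\Delta=f_+-f_-$ is supported in $\pm[R,R+\ell]$, and $\|\Delta\|_{L^2}^2=\eta^2\ell/(3\pi)\le1$. So $\|\Delta*g\|_{L^2}\le e^{-N}$. We use the Cauchy–Schwarz inequality on $|x|\le2e^N$, and the tails of $\phi_\ell$ and $g$ elsewhere, to get
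$$\|\Delta*g\|_{L^1}\le2e^{-N/2}+C(1+\ell^{-1})e^{-N}\le Ce^{-N/2}.$$
For $n\le e^{N/3}$, the two laws of the sample are therefore within $\frac12$ in total variation. Le Cam's two-point inequality gives $\mathcal R_n(g)\ge\|\Delta\|_{L^2}^2/8$. ■

## 3 Approximation results

For $\frac12<\gamma\le\infty$ put $\theta=2-1/\gamma$, and for $q>1$ put $\kappa=1+(q-1)\theta$, as in the table. We use four tests, each with a dyadic form:
$$\text{(A)}\ \ \sum_n\frac{r_n^{1/(2q-1)}}{n}<\infty,\qquad\qquad \text{(A}')\ \ \sum_j2^j\rho_j^{1/(2q-1)}<\infty;$$
$$\text{(B)}\ \ \sum_n\frac{\big((\ln n)^\kappa r_n\big)^{1/q}}{n\ln n}<\infty,\qquad\qquad \text{(B}')\ \ \sum_j(2^{j\kappa}\rho_j)^{1/q}<\infty;$$
$$\text{(C)}\ \ \int_1^\infty\Big(y^{2q-2}\sum_{\ln\ln n\ge y}\frac{r_n}n\Big)^{1/q}\frac{dy}y<\infty,\qquad \text{(C}')\ \ \sum_i\Big(4^{i(q-1)}\sum_{j\ge2^i}2^j\rho_j\Big)^{1/q}<\infty;$$
$$\text{(D)}\ \ \sum_n\frac{r_n}n<\infty,\qquad\qquad \text{(D}')\ \ \sum_j2^j\rho_j<\infty.$$
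The *test attached to* $(q,\gamma)$ is (A) if $q\le1$. If $q>1$, it is (B) for $\frac12<\gamma\le\infty$, (C) for $\gamma=\frac12$, and (D) for $0\le\gamma<\frac12$.

Each dyadic test is preserved under sums, constant factors, finitely many changes and shifts of the index. Let $n_j=\lceil\exp2^j\rceil$. On the block $n_j\le n<n_{j+1}$, both $\ln n$ and the sum of $1/n$ are comparable to $2^j$. Consequently, a non-increasing $(r_n)$ passes a test if and only if $\rho_j=r_{n_j}$ passes its dyadic form. For (C), we also split the integral dyadically and use that the inner sum is monotone in $y$.

**Lemma 3.1** *If $g\in\mathcal G_\gamma$, then $\rho_j=\Lambda_g(2^j)$ passes the dyadic test attached to $(q,\gamma)$. If moreover $|g^{\rm ft}|$ is non-increasing on $[0,\infty)$, this sequence passes* (A′) *for every $q>\frac12$.*

**Lemma 3.2** *Let a positive sequence $(\rho_j)$ pass the dyadic test attached to $(q,\gamma)$. Then there are $g\in\mathcal G_\gamma$ with a finite first moment, and numbers $R_j,\ell_j$, such that for all large $j$*
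$$R_j\ge1,\qquad4^{-j}\le\ell_j\le R_j,\qquad u\ge2^{j-3}\ \text{on }[R_j,R_j+\ell_j],\qquad\ell_jR_j^{-2q}\ge c\rho_j.\tag{2}$$
*For every $q>\frac12$, if $(\rho_j)$ passes* (A′), *then* (2) *holds for some $g\in\mathcal G_\infty$ with $|g^{\rm ft}|$ non-increasing on $[0,\infty)$.*

Granting these lemmas, we obtain the main result.

**Theorem 3.3** *Let $q>\frac12$, $K\ge1$ and $0\le\gamma\le\infty$.*

(i) *For every $g\in\mathcal G_\gamma$, the risks $\mathcal T_n(g)$ and $\mathcal R_n(g)$ are bounded by a non-increasing sequence that passes the test attached to $(q,\gamma)$.*

(ii) *A positive non-increasing sequence is attainable in $\mathcal G_\gamma$ if and only if it passes that test.*

**Proof.** The right side of (1) is non-increasing in $n$. At $n=n_j$ it is at most $C(\Lambda_g(2^{j-4})+\exp(-2^j/3))$. Lemma 3.1 therefore gives (i), and (i) gives necessity in (ii).

Conversely, let $(r_n)$ pass the test, and apply Lemma 3.2 with $\rho_j=r_{n_{j-6}}$ for $j\ge7$. For large $j$, Lemma 2.2 applies with $N=2^{j-3}$, and $n_{j-5}\le e^{N/3}$. Thus $\mathcal R_n(g)\ge c\rho_j\ge cr_n$ whenever $n_{j-6}\le n\le n_{j-5}$. These ranges cover all large $n$. ■

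The same proof, with the last assertions of the two lemmas, settles the monotone case.

**Theorem 3.4** *Let $q>\frac12$, $K\ge1$ and $0\le\gamma\le\infty$. Restrict $\mathcal G_\gamma$ to the densities with $|g^{\rm ft}|$ non-increasing on $[0,\infty)$. Then both parts of Theorem 3.3 hold for this class with the test* (A).

**Corollary 3.5** *In each row of the table in Section 1, every admissible $g$ satisfies $\mathcal T_n(g)=o((\ln n)^{-\kappa})$. For $\beta\ge0$, the sequence $(\ln n)^{-\kappa}(\ln\ln n)^{-\beta}$ is attainable if and only if $\beta>\beta_0$.*

**Proof.** Each dyadic test forces $2^{j\kappa}\rho_j\to0$, which gives the first claim. For the second, insert $\rho_j=2^{-j\kappa}j^{-\beta}$ in the tests. ■

These results do not assert that Tikhonov's estimator is minimax for each individual $g$. They show that no estimator can satisfy a stricter test throughout any of these classes.

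## 4 Proof of Lemma 3.1

For a random variable $Z\ge0$, put $F(z)=\mathbb Ee^{izZ}$ for $\operatorname{Im}z\ge0$, and $F_s(z)=\mathbb E[e^{izZ};Z\le s]$. Then $F_s$ is entire, and
$$|F_s(z)|\le e^{s\max\{0,-\operatorname{Im}z\}}\ \ (z\in\mathbb C),\qquad|F(z)-F_s(z)|\le\mathbb P(Z>s)\ \ (\operatorname{Im}z\ge0).\tag{3}$$
The next lemma carries smallness down to the real line. It is also used in Section 5.

**Lemma 4.1** *Let $p,s,h>0$ satisfy $\mathbb P(Z>s)\le e^{-p}$ and $sh\le p/2$, and let $t\in\mathbb R$. If $|F|\le e^{-p}$ on the disk $|z-t-ih|\le h/2$, then $|F(t)|\le3e^{-p/4}$.*

**Proof.** On the circles of radii $h/2$ and $2h$ about $t+ih$, (3) bounds $|F_s|$ by $2e^{-p}$ and $e^{p/2}$ respectively. The three circles theorem gives $|F_s(t)|\le\sqrt2e^{-p/4}$. Now use (3) again. ■

For the rest of this section, $Z$ has density $g\in\mathcal G_\gamma$. Since $F$ is analytic and bounded by $1$ in the upper half-plane, the Poisson inequality [10, Chapter III] gives
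$$-\ln|F(z)|\ge\frac1\pi\int_{\mathbb R}\frac{\operatorname{Im}z}{|z-t|^2}\,u(t)\,dt.\tag{4}$$
As $F(i)>0$, it follows that $\int u(t)(1+t^2)^{-1}dt<\infty$. Put
$$D_0=[0,1],\qquad D_k=[2^{k-1},2^k]\ \ (k\ge1),\qquad a_k=1+\int_{D_k}u.$$
Then
$$\sum_k4^{-k}a_k<\infty.\tag{5}$$
If $\gamma\ge\frac12$, put $s_N=C_1N^{1/\gamma}$. We choose $C_1\ge1$ so large that $\mathbb P(Z>s_N)\le e^{-N}$ for all $N\ge1$, and $a_k\le C_1|D_k|^2$ for all $k$.

We use Cartan's theorem in the following form [9, §11.3]. If $\Phi$ is analytic in $|z|\le2er$, $|\Phi(0)|=1$ and $0<\eta<1$, then
$$\ln|\Phi(z)|\ge-\ln(15e^3/\eta)\cdot\ln\max_{|\zeta|=2er}|\Phi(\zeta)|$$
in $|z|\le r$, outside disks whose radii have sum at most $\eta r$.

**Lemma 4.2** *Let $\gamma\ge\frac12$, $1\le\lambda\le N$ and $a_k\le\lambda|D_k|$. Suppose that every subinterval of $D_k$ on which the mean of $u$ exceeds $\lambda$ has length at most $\lambda/s_N$. Then*
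$$m(E_N\cap D_k)\le C\,\frac{a_k}\lambda\,e^{-N/(18\lambda)}.$$

**Proof.** Take the maximal dyadic subintervals $I$ of $D_k$ on which the mean of $u$ exceeds $\lambda$. They cover $E_N\cap D_k$ up to a null set, and their total length is at most $a_k/\lambda$. We may therefore assume that $N/\lambda$ exceeds a large absolute constant.

By maximality, the mean of $u$ on $I$ is at most $2\lambda$. Choose $t_0\in I$ with $u(t_0)\le2\lambda$, and let $s=s_N$. By (3), $|F_s(t_0)|\ge e^{-3\lambda}$, and $|F_s|\le e^{6\lambda}$ on $|z-t_0|\le2e|I|$. Apply Cartan's theorem to $F_s(t_0+z)/F_s(t_0)$ with $\eta=e^{-N/(18\lambda)}$. On $I$, outside a set of measure $2\eta|I|$,
$$\ln|F_s|\ge-3\lambda-9\lambda\ln(15e^3)-N/2>\ln2-N.$$
On $E_N$, however, $|F_s|\le2e^{-N}$. Hence $m(E_N\cap I)\le2\eta|I|$, and we sum over $I$. ■

**Lemma 4.3** *Let $\gamma=\frac12$. There are $\varepsilon,C_2>0$ such that, whenever $\ln N\ge C_2\sqrt{a_k}$,*
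$$m(E_N\cap D_k)\le Ca_k\exp(-N^\varepsilon/18).$$

**Proof.** Put $c_1=1/(1600C_1)$, $\varepsilon=\frac1{16}\log_2(1+c_1)$, $\lambda=N^{1-\varepsilon}$ and $y_0=\lambda/s_N=N^{-1-\varepsilon}/C_1$. For large $C_2$, the hypothesis makes $N$ large and gives $a_k\le\lambda$. It suffices to verify the remaining assumption of Lemma 4.2.

Suppose it fails. Repeated halving gives an interval in $D_k$, of length between $y_0/2$ and $y_0$, on which the mean of $u$ exceeds $\lambda$. Let $t_0$ be its centre, and put
$$A(y)=\int_{D_k\cap[t_0-y,t_0+y]}u.$$
Then $A(y_0)\ge N^{-2\varepsilon}/(2C_1)$. Following the scheme of [14, §3], we show that
$$A(2y)\ge A(y)+c_1\min\{A(y),\sqrt{A(y)}\},\qquad y_0\le y\le N^{-1/2}.\tag{6}$$

Write $A=A(y)$, $B=\min\{A,\sqrt A\}$, $h=yB/A\le y$ and $p=B/(200C_1y)$. Note that $p\ge cN^{1/2-2\varepsilon}$ is large. If $|t-t_0|\le2y$ and $|z-t-ih|\le h/2$, then (4) gives
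$$-\ln|F(z)|\ge\frac{hA}{2\pi(5y)^2}\ge p.$$
Also $s_ph=pB^2/(200A)\le p/2$. By Lemma 4.1, $u(t)\ge p/8$ for $|t-t_0|\le2y$. One of the intervals $t_0\pm[y,2y]$ lies in $D_k$, and (6) follows.

We can apply (6) at least $\frac12\log_2N$ times. By the choice of $\varepsilon$, we reach $A\ge1$ within the first $\frac14\log_2N$ steps. Each later step increases $\sqrt A$ by at least $c_1/3$. Hence $\sqrt{a_k}\ge c\ln N$, with $c$ independent of $C_2$. This is a contradiction for large $C_2$. ■

**Proof of Lemma 3.1.**

*Step 1: the tests* (A′) *and* (D′). Put $\Pi(N)=\int_{E_N}(1+t^2)^{-1}dt$. Since
$$\sum_j2^j\mathbf 1_{\{u>2^j\}}\le2u,\tag{7}$$
we have $\sum_j2^j\Pi(2^j)<\infty$. For $q\ge1$ we have $\Lambda_g\le\Pi$, which gives (D′).

For $q\le1$ and any $T>0$,
$$\Lambda_g(N)\le(1+T^2)^{1-q}\Pi(N)+CT^{1-2q}.$$
Taking $T=1/\Pi(N)\ge2/\pi$ gives $\Lambda_g\le C\Pi^{2q-1}$, and hence (A′). If $|g^{\rm ft}|$ is non-increasing on $[0,\infty)$, then $E_N$ is a half-line, so $\Lambda_g\le C\Pi^{2q-1}$ for every $q$.

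In the remaining steps $q>1$. Put $\psi(x)=\min\{x^{q-1},x^{-1}\}$. For each fixed $b>1$, the sum $\sum_j\psi(b^j/a)^{1/q}$ is bounded uniformly in $a>0$. By (5) and the subadditivity of $x^{1/q}$,
$$\sum_j\Big(\sum_k(4^{-k}a_k)^q\,\psi(b^j/a_k)\Big)^{1/q}\le C\sum_k4^{-k}a_k<\infty.\tag{8}$$

*Step 2: $\frac12<\gamma\le\infty$.* Take $\lambda=\sqrt{a_ks_N}$. Then $a_k\le\lambda|D_k|$. A subinterval of $D_k$ with mean above $\lambda$ has length at most $a_k/\lambda=\lambda/s_N$. We use Lemma 4.2 if $N\ge\lambda$, and Markov's inequality otherwise. Since $(N/\lambda)^2=N^\theta/(C_1a_k)$, this gives
$$m(E_N\cap D_k)\le C\frac{a_k}N\exp\Big(-c\sqrt{N^\theta/a_k}\Big)\le C\frac{a_k}N\min\big\{1,(a_k/N^\theta)^q\big\}.$$
Therefore
$$N^\kappa\Lambda_g(N)\le C\sum_k(4^{-k}a_k)^q\,\psi(N^\theta/a_k),$$
and (8) with $b=2^\theta$ yields (B′).

*Step 3: $\gamma=\frac12$.* We use Lemma 4.3 if $J\ln2\ge C_2\sqrt{a_k}$, and (7) otherwise. Since $a_k\ge1$, we obtain
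$$\sum_{j\ge J}2^jm(E_{2^j}\cap D_k)\le Ca_k\min\big\{1,(a_k/J^2)^q\big\}.$$
With $J=2^i$, this gives
$$4^{i(q-1)}\sum_{j\ge2^i}2^j\Lambda_g(2^j)\le C\sum_k(4^{-k}a_k)^q\,\psi(4^i/a_k).$$
Now (8) with $b=4$ yields (C′). ■

## 5 Proof of Lemma 3.2

We first construct a non-negative random variable with controlled moments whose characteristic function has one dip of prescribed shape. The mechanism is the one behind Jacobi's transformation of the theta function. The dimension of the lattice sets the strength of the dip. We write $\|T\|_p=(\mathbb E|T|^p)^{1/p}$ and $\operatorname{sinc}z=\sin z/z$.

**Lemma 5.1** *Let $0<A\le1$, $a\ge1/A$, $R=\sqrt{a/A}$ and $L\in\mathbb N\cup\{\infty\}$. Let $w_l>0$ be given for the integers $1\le l\le L$, with $\sum w_l\le1$. There is a random variable $T\ge0$ such that, for each of these $l$,*
$$\|T\|_{2^l}\le C\Big(A+\frac{4^l}{aw_l^2}\Big),\tag{9}$$
$$|\mathbb Ee^{itT}|\le5\exp(-2^{l-2})\quad\text{for }|t-R|\le c\min\{R,\,aw_l2^{-l}\}.\tag{10}$$
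*If $L<\infty$, then $\|T\|_\infty$ is at most the right side of* (9) *with $l=L$. The constants are absolute, and $c\le1$.*

**Proof.** Put $d=\lceil\sqrt{aA}\rceil$, $\sigma=\sqrt d$, $b_l=d+2^l/w_l$, and
$$W(z)=\operatorname{sinc}^{2d}(z/\sigma)\prod_l\operatorname{sinc}^{2^{l+1}}\big(2^{-l-1}\sigma w_lz\big).$$
This function is even and entire, with $|W(z)|\le e^{3\sigma|\operatorname{Im}z|}$ and $W(0)=1$. On the real line, $0\le W(x)\le(\sigma/x)^{2d}$. Let $S$ be a random point of $\mathbb Z^d$ with $\mathbb P(S=v)$ proportional to $W(|v|)$, and put $V=|S|^2$.

*Step 1: moments.* For $y\ge1$, comparison of volumes shows that at most $(7y)^d$ lattice points satisfy $|v|\le y\sigma$. Hence
$$\sum_{|v|>32\sigma}(\sigma/|v|)^{2d}\le\sum_{i\ge5}(14\cdot2^{-i})^d\le1.$$
Let $p=2^l$ and $x_l=2^{l+1}/(\sigma w_l)$. Then $W(x)\le(\sigma/x)^{2d}(x_l/x)^{2p}$. The normalizing sum is at least $W(0)=1$, so $\mathbb EV^p\le(32\sigma)^{2p}+x_l^{2p}$. With Markov's inequality, we get
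$$\|V\|_p\le2^{10}b_l^2/d,\qquad\mathbb P(V>2^{12}b_l^2/d)\le e^{-p}.\tag{11}$$

*Step 2: cancellation.* For real $|\xi|\le\sigma/8$, consider $W(|x|)\cos(\xi|x|)$ on $\mathbb R^d$. It is $O(|x|^{-2d})$ and extends to an entire function on $\mathbb C^d$. Since $|\operatorname{Im}\sqrt{z\cdot z}|\le|\operatorname{Im}z|$, the extension is bounded by $\exp(\frac{25}8\sigma|\operatorname{Im}z|)$. By the Paley–Wiener theorem, its Fourier transform vanishes outside the ball of radius $\frac{25}8\sigma<\pi\sigma$.

That ball misses $(\pi,\dots,\pi)+2\pi\mathbb Z^d$. Moreover, $|v|^2\equiv v_1+\dots+v_d\pmod2$. Poisson's summation formula therefore gives
$$\mathbb E\big[(-1)^V\cos(\xi\sqrt V)\big]=0,\qquad|\xi|\le\sigma/8.$$
The left side is bounded by $1$ for all real $\xi$. Average it over a centred normal $\xi$ of variance $2y$. With $F(z)=\mathbb Ee^{izV}$, we find
$$|F(\pi+iy)|=\big|\mathbb E(-1)^Ve^{-yV}\big|\le\mathbb P(|\xi|>\sigma/8)\le e^{-d/(256y)},\qquad y>0.$$
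Thus $e^{-id\zeta/256}F(\pi-1/\zeta)$ is bounded by $1$ on the real axis and on the positive imaginary axis. It is bounded by $e^{d|\zeta|/256}$ in the upper half-plane. The Phragmén–Lindelöf principle in the two quadrants yields
$$|F(\pi+z)|\le\exp\Big(-\frac{d\,\operatorname{Im}z}{256|z|^2}\Big),\qquad\operatorname{Im}z>0.\tag{12}$$

*Step 3: the dip.* Put $p=2^l\le b_l$, $s=2^{12}b_l^2/d$, $h=p/(2s)$ and $\Delta=2^{-12}d/b_l$. Then $h\le\Delta/2$. Suppose that $|t-\pi|\le\Delta$ and $|\pi+z-t-ih|\le h/2$. Then $\operatorname{Im}z\ge h/2$ and $|z|\le2\Delta$, so
$$\frac{d\,\operatorname{Im}z}{256|z|^2}\ge\frac{dh}{2^{11}\Delta^2}=p.$$
By (11), (12) and Lemma 4.1, $|F(t)|\le3\exp(-2^{l-2})$ for $|t-\pi|\le\Delta$.

If $L<\infty$, replace $V$ by $\min\{V,2^{12}b_L^2/d\}$. By (11), this changes $F$ on the real line by at most $2\exp(-2^L)$. Finally, put $T=\pi V/R$. Since $a\le dR\le2a$ and $d/R\le2A$, all the claims follow. ■

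For compact support, we use the Beurling–Malliavin theorem ([12]; see also [13]). It states that if $\Omega\ge0$ is Lipschitz and $\int\Omega(t)(1+t^2)^{-1}dt<\infty$, then some non-zero compactly supported $h\in L^2$ satisfies $|h^{\rm ft}|\le e^{-\Omega}$ on $\mathbb R$. We need a non-negative $h$. The auxiliary lemma below obtains one by a saddle point argument, of the kind used to show that high powers of a polynomial have positive coefficients ([16]; see also [17]).

**Lemma 5.2** *For such an $\Omega$, there is a smooth, even, compactly supported probability density $g$ with $|g^{\rm ft}|\le Ce^{-\Omega}$.*

**Proof.** *Step 1: a candidate.* Divide $h^{\rm ft}$ by a monomial to get an entire function $H_0$ with $H_0(0)=1$ and $|H_0|\le Ce^{-\Omega}$ on $\mathbb R$. Let $z_n$ be its zeros, in order of modulus. Then $H_0(z)H_0(-z)=\prod(1-z^2/z_n^2)$. A standard device makes the zeros real: put $\mu_n=\operatorname{Re}(1/z_n)$ and $H_1(z)=\prod(1-\mu_n^2z^2)$.

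This function has exponential type, because $\mu_n=O(1/n)$. For real $t$ we have $|1\pm\mu_nt|\le|1\pm t/z_n|$, so $|H_1|\le Ce^{-\Omega}$. Also $|H_1(t)|\le1$ near $0$. Multiplying by a high power of $\operatorname{sinc}$, we obtain an even function $H$ of exponential type with only real zeros, such that $H(0)=1$ and $|H|\le\min\{1,Ce^{-\Omega}\}$ on $\mathbb R$.

Put $v=-\ln|H|$ and $M(z)=H(iz)$. Then $M\ge1$ on $\mathbb R$. By the Poisson representation [10, Chapter III], $\int v(t)(1+t^2)^{-1}dt<\infty$, and for some $\tau\ge0$,
$$\ln M(z)=\tau z-\frac2\pi\int_0^\infty k_t(z)v(t)\,dt,\qquad k_t(z)=\frac z{z^2+t^2},\quad\operatorname{Re}z>0.\tag{13}$$
Let $\nu_k=\lceil1+2^{-k}\int_{D_k}v\rceil$, so that $B=\sum_{k\ge0}2^{-k}\nu_k<\infty$. For a large integer $p$, put
$$\chi(z)=\frac{\sinh z}z,\qquad P(z)=\prod_{k\ge0}\chi(2^{-k}z)^{\nu_k},\qquad G=MP^p,\qquad x^*=\tau+pB.$$
Then $|G(z)|\le e^{x^*|\operatorname{Re}z|}$, and $G$ decays faster than any power in vertical strips. Hence $G(z)=\int e^{zx}g(x)dx$ for a smooth, even, real function $g$ supported in $[-x^*,x^*]$. Moreover, $\int g=1$ and $|g^{\rm ft}|\le|H|$. It remains to prove that $g\ge0$.

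The continuous function $x(y)=(\ln G)'(y)$, $y\ge0$, takes every value in $[0,x^*)$. Indeed, $x(0)=0$ and $y^{-1}\ln G(y)\to x^*$. For fixed $y$, put
$$\Phi_M(\xi)=\frac{M(y+i\xi)}{M(y)}e^{-i\xi(\ln M)'(y)},$$
and define $\Phi_P$ in the same way. By Fourier inversion, $g(x(y))$ is a positive multiple of $\int\Phi_M\Phi_P^p\,d\xi$.

*Step 2: estimates uniform in $y\ge0$.* Put
$$Q(\xi)=\sum_k\nu_k\min\Big\{1,\frac{\xi^2}{(y+2^k)^2}\Big\},\qquad\sigma^2=\sum_k\frac{\nu_k}{(y+2^k)^2}\ge\frac1{(1+y)^2}.$$
We claim that, with constants independent of $y$ and $p$,
$$|\Phi_P|\le e^{-cQ},\qquad|\Phi_M|\le Ce^{CQ}\qquad(\xi\in\mathbb R),\tag{14}$$
$$|\ln\Phi_M|+|\ln\Phi_P|\le C\sigma^2\xi^2,\qquad|\operatorname{Im}\ln\Phi_P|\le C\sigma^3|\xi|^3\qquad(|\xi|\le c(1+y)).\tag{15}$$

For $P$, (14) follows by applying to each factor the inequality
$$\frac{|\chi(b+i\eta)|^2}{\chi(b)^2}=1-\frac{\eta^2}{b^2+\eta^2}\Big(1-\frac{\operatorname{sinc}^2\eta}{\chi(b)^2}\Big)\le1-\frac{c\eta^2}{1+b^2+\eta^2}.$$
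Next, $(\ln\chi)''(z)=z^{-2}-\sinh^{-2}z$. Hence $|(\ln\chi)^{(r)}(b+i\eta)|\le C(1+b)^{-r}$ for $r=2,3$, $b\ge0$ and $|\eta|\le(1+b)/2$. Summing over $k$, we bound the second and third derivatives of $\ln P$ by $C\sigma^2$ and $C\sigma^2/(1+y)\le C\sigma^3$. Since $(\ln P)''(y)$ is real, Taylor's formula gives (15) for $P$.

For $M$ and $y\le1$, we have $|\Phi_M|\le e^\tau$, and $\ln M$ is analytic near $[0,1]$. This suffices, as $\sigma\ge\frac12$. Now let $y\ge1$. For $|\xi|\le(y+t)/2$ we have $|k_t''(y+i\xi)|\le C(y+t)^{-3}$. For all $\xi$ we have $\operatorname{Re}k_t(y+i\xi)\ge0$, while $k_t(y)\le2/(y+t)$. Consequently,
$$k_t(y)-\operatorname{Re}k_t(y+i\xi)\le\frac C{y+t}\min\Big\{1,\frac{\xi^2}{(y+t)^2}\Big\}.$$
On $D_k$ we have $y+t\ge(y+2^k)/2$, and $\int_{D_k}v\le\nu_k(y+2^k)$. Inserting these bounds in (13) gives (14) and (15) for $M$.

*Step 3: positivity.* Substitute $\xi=\zeta/(\sigma\sqrt p)$ and integrate in $\zeta$. By (15), the argument of $\Phi_M\Phi_P^p$ is $O(p^{-1/8})$ for $|\zeta|\le p^{1/8}$, and its modulus is at least $c$ for $|\zeta|\le1$. So for large $p$, the integral over $|\zeta|\le p^{1/8}$ has real part at least $c$.

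By (14), the integrand is at most $Ce^{-cpQ}$ in modulus for large $p$. Put $\omega=\sigma(1+y)\sqrt p\ge\sqrt p$. For $|\zeta|\le\omega$ we have $pQ=\zeta^2$. For $|\zeta|>\omega$ we have both $pQ\ge\omega^2$ and $Q\ge\log_2(|\zeta|/\omega)$. The rest of the integral is therefore at most
$$C\int_{p^{1/8}}^\infty e^{-c\zeta^2}d\zeta+C\omega e^{-c\omega^2/2}\int_1^\infty x^{-cp/2}dx.$$
This tends to $0$ as $p\to\infty$, uniformly in $y$. Hence $g>0$ on $(-x^*,x^*)$ for large $p$. ■

**Proof of Lemma 3.2.** In Cases 1 and 2, we translate the density at the end so that it is supported in $[0,\infty)$.

*Case 1: the test* (A′), *any $q$.* This is Ingham's construction with a suitable kernel. The density $\frac32(1-|x|)_+^2$ has the transform $\varphi(t)=6(t-\sin t)/t^3$. This function is positive, and it is non-increasing on $[0,\infty)$ because $3\sin t\le t(2+\cos t)$ there. Also $\varphi(6)<1/e$.

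Put $R_j=\ell_j=\rho_j^{-1/(2q-1)}$ and $g^{\rm ft}(t)=\prod_j\varphi(6t/R_j)^{2^j}$. Since $\sum2^j/R_j<\infty$, this defines a bounded, compactly supported density. Its transform is non-increasing on $[0,\infty)$, and $u\ge2^j$ on $[R_j,\infty)$. Thus (2) holds.

*Case 2: $q>1$, $\gamma=\infty$.* By (B′), the numbers $A_j=(2^{j(2q-1)}\rho_j)^{1/q}$ are summable. Put $\ell_j=2^j$ and $R_j=2^j/\sqrt{A_j}$, so that $\ell_jR_j^{-2q}=\rho_j$. Choose $j_0$ with $R_j\ge2^{j+2}$ for $j\ge j_0$, and put
$$\Omega(t)=\sup_{j\ge j_0}\big(2^{j+1}-|t-R_j|\big)_+.$$
This function is Lipschitz, is at least $2^j$ on $[R_j,R_j+\ell_j]$, and satisfies $\int\Omega(t)(1+t^2)^{-1}dt\le C\sum A_j$. Lemma 5.2 gives (2).

In the remaining cases, $Z$ is the sum of a uniform variable on $[0,1]$ and of variables from Lemma 5.1, all independent. We shall verify that $\|Z\|_{2^l}\le C2^{l/\gamma}$ for all $l$, when $\gamma>0$. This implies $\mathbb EZ^{\gamma k}\le(Ck)^k$ for all $k\ge1$, so $Z$ has a bounded density $g\in\mathcal G_\gamma$ with all moments finite. Each bound (10) for a summand also holds for $g^{\rm ft}$, and $5\exp(-2^{j-2})\le\exp(-2^{j-3})$ for large $j$.

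*Case 3: $q>1$, $\frac12<\gamma<\infty$.* For each large $j$, let $T_j$ be given by Lemma 5.1 with
$$A=A_j=(2^{j\kappa}\rho_j)^{1/q}+j^{-2},\qquad a=2^{j\theta},\qquad L=j,\qquad w_l=(1-2^{-\theta/4})\,2^{-(j-l)\theta/4}.$$
Then $\sum A_j<\infty$, and
$$\|T_j\|_{2^l}\le C\big(A_j+2^{l/\gamma}2^{-(j-l)\theta/2}\big)\quad(j\ge l),\qquad\|T_j\|_\infty\le C(A_j+2^{j/\gamma}).$$
Summing the first bound over $j\ge l$ and the second over $j<l$ gives $\|Z\|_{2^l}\le C2^{l/\gamma}$.

By (10) with $l=j$, we may take $R_j=2^{j\theta/2}A_j^{-1/2}$ and $\ell_j=c2^{j(\theta-1)}$. Then $\ell_jR_j^{-2q}=c2^{-j\kappa}A_j^q\ge c\rho_j$, and (2) holds.

*Case 4: $q>1$, $\gamma=\frac12$.* Here one dip serves the whole block $B_i=\{j:2^i\le j<2^{i+1}\}$. Put $S_i=\sum_{j\in B_i}2^j\rho_j$. For each large $i$, let $T_i$ be given by Lemma 5.1 with
$$A=A_i=(4^{i(q-1)}S_i)^{1/q}+i^{-2},\qquad a=4^i,\qquad L=2^{i+1},$$
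$$w_l=\tfrac14\Big((2^il)^{-1/2}+\mathbf 1_{B_i}(l)\,2^l\rho_l/S_i\Big).$$
By (C′), $\sum A_i<\infty$. Moreover,
$$\|T_i\|_{2^l}\le C(A_i+4^ll\,2^{-i})\quad(2^{i+1}\ge l),\qquad\|T_i\|_\infty\le C\big(A_i+4^{2^{i+1}}\big).$$
Summing as before gives $\|Z\|_{2^l}\le C4^l$.

For $j\in B_i$, take $R_j=2^iA_i^{-1/2}$ and $\ell_j=c4^iw_j2^{-j}$. Here $c2^{-j}\le\ell_j\le1$, and (10) applies. Finally,
$$\ell_jR_j^{-2q}\ge c\,4^{-i(q-1)}A_i^q\,\rho_j/S_i\ge c\rho_j.$$

*Case 5: $q>1$, $0\le\gamma<\frac12$.* A single dip serves all $j$. Apply Lemma 5.1 with $a=A=1$, $L=\infty$ and $w_l=c(2^l\rho_l+l^{-2})$. By (D′), we can choose $c$ so that $\sum w_l\le1$. Then $\|Z\|_{2^l}\le C4^ll^4$. Hence $g\in\mathcal G_\gamma$ for every $0<\gamma<\frac12$, and so also for $\gamma=0$. With $R_j=1$ and $\ell_j=cw_j2^{-j}$, (10) gives (2). ■
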